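# Tensor Powers of Higher-Dimensional Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many dimensions are needed to reach an accepting state in the $n$-th tensor power of a higher-dimensional timed automaton. We treat *separated* automata, in which no cube resets a clock that its own invariant reads. For a reachable automaton of dimension at most $d$, the answer is $\alpha n+O(\log n)$ for a computable real $\alpha$, and it is at most $2d$ if $\alpha=0$. Whether $k\ge1$ dimensions suffice for all $n$ is PSPACE-complete for $k\ge 2d$ and undecidable for $k<2d$. We also show that it is undecidable whether an automatic graph has cliques of unbounded size.

## 1. Introduction

In a higher-dimensional automaton, the dimension of a cube counts the actions running in it, so a bound on the dimension is a bound on resources. Fahrenberg (2018) illustrates this with three users who share two printers. He then adds clocks to obtain higher-dimensional timed automata (HDTA), proves their reachability PSPACE-complete, and composes them by tensor product. In one of his examples, the accepting state can only be reached through a square.

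We combine these observations. Let $A$ describe one user, and let $D_A(n)$ be the least $k$ such that $A^{\otimes n}$ can reach an accepting state through cubes of dimension at most $k$. For one-dimensional $A$, this is the number of printers which $n$ identical users need in order to be all finished at a common moment. The users exchange no messages, and we may schedule them as we like. Without clocks they could take turns at one printer. *How many do they need when there are clocks?*

We answer this for *separated* HDTA, in which no cube resets a clock that its own invariant reads. Without some such assumption, the factors of a tensor product interfere with each other (Example 2). In dimension one, and for reachable $A$, either two printers serve any number of users, or a fixed fraction of the users must print at once. Telling these cases apart is PSPACE-complete. Whether *one* printer serves any number of users is undecidable.

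The function $D_A$ does not seem to have been studied. Amrane et al. (2024) develop the language theory of HDTA and use tensor powers in an example on state-space exploration. The closest questions we know concern untimed tokens. The sequential flow problem of Colcombet et al. (2020) asks whether arbitrarily many finite-state tokens can be moved to a target under capacity constraints. It is decidable, as is the related symmetric lossy tiling problem (Blumensath et al., 2016), and Gimbert et al. (2025) place it in PSPACE. Our Lemma 10 moves components one by one between two cycles, a pattern which also occurs in that work.

For networks of identical timed processes, safety is decidable with one clock per process (Abdulla and Jonsson, 2003) and undecidable with two (Abdulla et al., 2004). We borrow from the latter paper the use of clock values as names and pointers. Those networks have a controller and rendezvous, however. Our schedules remain valid when users are deleted, so no user can count on the presence of a controller or a neighbor. We overcome this by a recursion in which each user calls *every* later user in turn. This behavior survives deletions, and it forces a chain of calls through all users who are present.

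Our contributions are (1) the estimate $D_A(n)=\alpha n+O(\log n)$ for separated reachable HDTA, in Sect. 3; (2) for separated HDTA of dimension at most $d$, the proof that a bounded $D_A$ is bounded by $2d$ and that boundedness is PSPACE-complete, in Sect. 4; (3) the recursion just mentioned, which also refutes a conjecture of Barceló et al. (2023) on automatic graphs, in Sect. 5; and (4) the undecidability of each bound $k$ with $1\le k<2d$, already for separated HDTA with six clocks, in Sect. 6.

## 2. Preliminaries

### 2.1 Higher-Dimensional Timed Automata

We follow Fahrenberg (2018), omitting action labels, which play no role here.

A *precubical set* is a graded set $L=\bigcup_m L_m$ of *cubes* with face maps $\delta_i^0,\delta_i^1:L_m\to L_{m-1}$, $1\le i\le m$, such that $\delta_i^\nu\delta_j^\mu=\delta_{j-1}^\mu\delta_i^\nu$ for $i<j$. Cubes of dimension $0$ and $1$ are *vertices* and *edges*.

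An *HDTA* over a finite set of clocks consists of a finite precubical set, an initial vertex $l^0$, a set of accepting vertices, and, for each cube $l$, an invariant $\mathrm{inv}(l)$ and a set $\mathrm{exit}(l)$ of clocks. An invariant is a conjunction, possibly empty, of comparisons of clocks with integers written in binary. In our constructions, invariants and exit sets are empty unless specified.

A *state* is a cube with a clock valuation satisfying its invariant. A *delay* lets time pass within a cube. A *step* passes from a lower face $\delta_i^0l$ to $l$, or from $l$ to an upper face $\delta_i^1l$, and resets the exit set of the cube being left. A *run* is a finite sequence of delays and steps which starts in $l^0$ with all clocks zero. It is *accepting* if it ends in an accepting vertex. The HDTA is *reachable* if it has an accepting run.

We use two known facts (Alur and Dill, 1994; Fahrenberg, 2018). First, reachability is PSPACE-complete for timed automata and for HDTA. Second, region equivalence has exponentially many classes, each of polynomial description, and region-equivalent states can match each other's delays by delays and steps by steps, remaining equivalent.

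### 2.2 Tensor Powers

The cubes of $A^{\otimes n}$ are the $n$-tuples of cubes of $A$. Dimensions add up, and each face map acts on one component. Each component has its own copy of the clocks. Invariants are conjoined and exit sets are united. A tuple is initial or accepting if all its components are.

**Definition 1.** The *dimension* of a run is the largest dimension of a cube it visits. $D_A(n)$ is the least dimension of an accepting run of $A^{\otimes n}$, or $\infty$ if there is none.

Since exit sets are united, a step of one component also resets clocks of the others. This can matter.

**Example 2.** Let $A$ be a path of two edges from an initial to an accepting vertex. The edges have invariants $y=1$ and $y=2$. The middle vertex has invariant $x\ge1$ and exit set $\{x\}$. Then $A$ is reachable, but $A\otimes A$ is not. Both components must enter the middle vertex at time $1$ and stay until time $2$, and the entry of the second would reset the clock $x$ of the first.

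**Definition 3.** An HDTA is *separated* if, for every cube $l$, no clock in $\mathrm{exit}(l)$ occurs in $\mathrm{inv}(l)$.

A *schedule* for $n$ components consists of $n$ accepting runs of $A$ of equal duration, together with a chronological interleaving of their steps. Simultaneous steps of different components may be ordered freely. The *dimension* of the schedule is the largest sum of the components' dimensions along the interleaving.

**Lemma 4.** *If $A$ is separated, then $D_A(n)$ is the least dimension of a schedule for $n$ components.*

*Proof.* Schedules are the accepting runs of the variant of $A^{\otimes n}$ in which a step resets only the exit set of the moving component. Follow the same delays and steps in both versions. While a component is in a cube $l$, its two valuations can differ only on $\mathrm{exit}(l)$. These clocks do not occur in $\mathrm{inv}(l)$, and both versions reset them when the component leaves $l$. So the same sequences of delays and steps are possible. ∎

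We use separation only through this lemma. Our results therefore hold for all HDTA if the tensor product is replaced by the variant in its proof.

## 3. Growth of the Dimension

Fix a separated HDTA $A$ of dimension at most $d$, where $d\ge1$. We reduce the growth of $D_A$ to a question about a finite graph.

We use a standard invariance of timed automata. Extend an increasing homeomorphism $h$ of $[0,1]$ to all times by $h(m+t)=m+h(t)$ for $m\in\mathbb N$. Then $s-t$ and $h(s)-h(t)$ compare in the same way with every integer. Hence *retiming* a run by $h$ gives another run.

By retiming all components alike, we can make the duration of any schedule a multiple of $\frac12$ without changing its dimension. Doubling all constants of $A$ does not change $D_A$. We assume that this has been done, so that $D_A(n)$, when finite, is attained by a schedule of integer duration.

A *block* is a sequence of delays and steps of total duration $1$ which ends with a positive delay. Its *weight* is the pair of dimensions of the cubes in which its first and its last positive delay are spent.

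Let $G$ be the graph whose nodes are the region-equivalence classes of states. It has an arc of weight $\omega$ from one class to another if some block of weight $\omega$ leads from the first to the second. Let $N$ and $E$ be its numbers of nodes and arcs.

A *route* is a walk in $G$ from the initial class to a class from which an accepting state can be reached without delay. The *profile* of a route of length $T$ is the sequence $\pi(0),\dots,\pi(2T+1)$ consisting of a $0$, the $2T$ entries of its weights in order, and another $0$. Cutting an accepting run of integer duration into blocks and a final instantaneous part gives a route. Its profile lists the dimensions of the run just before and just after each integer time.

**Lemma 5.** *Every route comes from an accepting run.*

*Proof.* Add a fresh clock $z$ with maximal constant $1$. Equivalent states remain equivalent when extended by $z=0$. A block from one can thus be matched from the other through the same cubes, preserving whether $z=0$, $0<z<1$ or $z=1$. The matching sequence is a block of the same weight with an equivalent last state. The same argument applies to the final instantaneous part. Induction along the route finishes the proof. ∎

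**Lemma 6.** *If $n$ routes of equal length $T$ have profiles $\pi_1,\dots,\pi_n$, then*
$$D_A(n)\le d+\max_{0\le p\le 2T,\ 1\le i\le n}\Big(\sum_{j<i}\pi_j(p+1)+\sum_{j>i}\pi_j(p)\Big).$$

*Proof.* Realize the routes by runs. Retime the $j$-th run so that all its steps at non-integer times have fractional part in $(\frac{j-1}n,\frac jn)$. At integer times, let the components take their steps in the order $1,\dots,n$.

The instants $0,\dots,T$ and the open intervals between them form stages $p=0,\dots,2T$. In stage $p$ the components move one after the other, and component $j$ goes from dimension $\pi_j(p)$ to $\pi_j(p+1)$. While it is the turn of component $i$, its own dimension is at most $d$, and the others contribute the sum in the statement. ∎

The *load* of a probability distribution on the routes of length $T$ is $\max_p\mathbb E\,\pi(p)$. Let $\lambda_T$ be the least load, or $\infty$ if there is no such route, and put
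$$\alpha=\inf_T\lambda_T.$$
Each $\lambda_T$ is the value of a finite linear program, and $\alpha$ is finite iff $A$ is reachable.

**Lemma 7.** *If $A$ is reachable, then $\alpha n\le D_A(n)\le\alpha n+d+3dE\lceil\log_2n\rceil$.*

*Proof.* A schedule of integer duration and dimension $k$ gives $n$ routes with $\sum_j\pi_j(p)\le k$ for all $p$. The uniform distribution on them has load at most $k/n$. This proves the lower bound.

For the upper bound, fix $T$ and a distribution of load $\lambda_T$. Unfold $G$ into an acyclic network with layers $0,\dots,T$ and a sink, so that its source-to-sink paths are the routes of length $T$. The distribution gives a flow $f$ of value $1$. We use the integrality of flows (Schrijver, 2003): a flow of integer value can be rounded, up or down on each arc, to an integer flow of the same value.

We build a binary tree of integer flows by repeated halving. The root is a rounding of $nf$. A flow $F$ of value $m\ge2$ has as children a rounding $F'$ of $\frac{\lfloor m/2\rfloor}mF$ and the flow $F-F'\ge0$. A child of value $m'$ differs from $\frac{m'}mF$ by less than $1$ on each arc, and $m'/m\le\frac23$. By induction, every flow of value $m$ in the tree differs from $mf$ by at most $3$ on each arc.

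The $n$ leaves have value $1$, so they are routes. Number them from left to right. The leaves below a flow of value $m$ contribute at most $m\lambda_T+3dE$ to any position of the profile. The leaves other than the $i$-th split into at most $\lceil\log_2n\rceil$ subtrees, each entirely to its left or entirely to its right. Lemma 6 gives
$$D_A(n)\le d+n\lambda_T+3dE\lceil\log_2n\rceil.$$
The error term does not depend on $T$, so we may pass to the infimum. ∎

**Lemma 8.** *Let $A$ be reachable and $B=2^{N^2}$. For every $h\in\mathbb N$,*
$$\alpha\le\min_{T\le h+B}\lambda_T\le\alpha+\frac{dB}{h+1}.$$

*Proof.* Take $T>h+B$ and a distribution of load $\lambda_T$. There are at most $B$ Boolean powers of the adjacency matrix of $G$. So for some $m\le B$, walks of length $m$ connect the same pairs of nodes as walks of length $T-h$.

Draw a route, and independently draw $s$ uniformly from $\{0,\dots,h\}$. Keep the first $s$ and the last $h-s$ arcs, and replace the rest by a walk of length $m$. Any given position of the new route lies in the replaced part for at most $m$ values of $s$. For each other value of $s$, its arc is distributed like the arc at some fixed position of the old route. Hence $\lambda_{h+m}\le\lambda_T+dB/(h+1)$. ∎

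Lemmas 7 and 8 together give the following.

**Theorem 9.** *For every separated reachable HDTA $A$ there is a real $\alpha\ge0$, computable from $A$ to any precision, such that $\alpha n\le D_A(n)\le\alpha n+O(\log n)$.*

## 4. Boundedness is PSPACE-Complete

An approximation of $\alpha$ does not by itself tell whether $\alpha=0$, but this has a simple criterion. Call an arc of $G$ *quiet* if its weight is $(0,0)$. Call a route *calm* if its first $N$ and its last $N$ arcs are quiet. For routes shorter than $2N$, this means that all arcs are quiet.

**Lemma 10.** *If there is a calm route, then $D_A(n)\le2d$ for all $n$. Otherwise $\alpha\ge1/(4N)$.*

*Proof.* If no route is calm, then every profile of a given length is nonzero in one of at most $4N$ fixed positions. Under any distribution, one of these positions has expectation at least $1/(4N)$.

If some route has only quiet arcs, apply Lemma 6 to $n$ copies of it. Any other calm route can be written $\rho_1\gamma\rho_2\gamma'\rho_3$, where $\gamma$ and $\gamma'$ are nonempty cycles and all arcs outside $\rho_2$ are quiet. Replace $\gamma$ and $\gamma'$ by powers which have the same length, greater than that of $\rho_2$. The routes
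$$\rho_1\,\gamma^{\,j}\,\rho_2\,(\gamma')^{\,n-j}\,\rho_3\qquad(j=1,\dots,n)$$
have equal length, and their copies of $\rho_2$ occupy disjoint, non-adjacent intervals of positions. So for each $p$, at most one profile is nonzero at $p$ or $p+1$. Lemma 6 gives $D_A(n)\le2d$. ∎

**Theorem 11.** *For a separated HDTA $A$ of dimension at most $d$, the following are equivalent:*

1. *$D_A(n)=o(n)$;*
2. *$D_A$ is bounded;*
3. *$D_A(n)\le2d$ for all $n$.*

*Deciding whether they hold is PSPACE-complete, for every $d\ge1$.*

*Proof.* By Lemmas 7 and 10, each condition is equivalent to the existence of a calm route. Nodes of $G$ have polynomial size, and its arcs can be tested in polynomial space by a search through regions with one extra clock. A calm route can therefore be guessed arc by arc, counting in binary, in polynomial space.

For hardness, take a timed automaton and a fresh clock $c$. Make each location a vertex with its old invariant and exit set $\{c\}$. Replace a transition with guard $\varphi$ and resets $R$ by an edge with invariant $\varphi\wedge c\le0$, then a vertex with invariant $c\le0$ and exit set $R$, then an edge with invariant $c\le0$.

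Add a new initial vertex which resets all clocks, and join it to the old one by an edge with invariant $c\le0$. Join the accepting locations by edges to a new vertex, which is the only accepting one.

The result $A$ is separated and one-dimensional. If the timed automaton is not reachable, then $D_A=\infty$. If it is, then the components can run one after the other, waiting in the two new vertices, and $D_A\le1$. ∎

## 5. Nested Calls

We now prepare the undecidability proof. This section is about words and involves no clocks.

Fix a deterministic Turing machine $M$ with a one-sided tape which is initially blank. Encode its configurations on finite tape segments as usual, by words over an alphabet $\Delta$. A *row* is a word in $\Delta^+\#$. It is *initial* if it encodes the initial configuration, on a segment of any length. Write $w\to w'$ if $w$ and $w'$ are rows of equal length which encode a configuration and its successor. A finite automaton reading pairs of letters recognizes this relation.

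A *computation of length $m$* is a sequence $w_0\to\dots\to w_m$ with $w_0$ initial. Thus $M$ runs forever iff there are computations of every length.

Let $\Gamma=\Delta\cup\{\#,\langle,\rangle,\circ\}$. We use letters $[\sigma|\tau]$ which *show* a symbol $\sigma\in\Gamma$ and *expect* $\tau\in\Gamma\cup\{-\}$, where $-$ stands for no expectation. We extend this notation to words.

- A *session* is a word $[\circ|\langle]\ Y\ [\circ|\rangle]$, where $Y$ is a possibly empty concatenation of letters $[\circ|\circ]$ and words $[w'|w]$ with $w\to w'$.
- An *activation* is a word $[\langle w|-]\ S_1\cdots S_m\ [\rangle|-]$, where $w$ is an initial row, $m\ge1$, and the $S_i$ are sessions.
- A *script* is a concatenation of activations and *idle* letters $[\circ|-]$ which begins with an idle letter and contains at least one activation.

Scripts form a regular language. An activation shows a word $\langle x\rangle$ in which $x$ factors uniquely into rows and symbols $\circ$. We call these the *rows of the activation*. A session expects a word of the same form.

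Let $U$ and $V$ be scripts of equal length. A session of $U$ *calls* $V$ if, at each of its positions, $V$ shows what $U$ expects. Because of the brackets, the session then occupies exactly the positions of an activation of $V$. Write $U\rhd V$ if every activation of $U$ contains a session which calls $V$.

**Lemma 12.** *If $U_1\rhd U_2\rhd\dots\rhd U_n$, then there is a computation of length $n-1$.*

*Proof.* We show by downward induction on $i$ that every activation of $U_i$ has a row which ends a computation of length $n-i$. For $i=n$, take its initial row.

For $i<n$, the activation contains a session which calls $U_{i+1}$. The corresponding activation of $U_{i+1}$ has a row $w$ which ends a computation of length $n-i-1$. By uniqueness of the factorization into rows, the session contains a factor $[w'|w]$ with $w\to w'$. Then $w'$ is the required row. ∎

**Lemma 13.** *If $M$ runs forever, then for every $n$ there are scripts $U_1,\dots,U_n$ of equal length with the following properties.*

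(a) *The sessions of each activation of $U_i$ can be numbered consecutively $i+1,\dots,n+1$, and for $j\le n$, session $j$ calls $U_j$.*

(b) *At no position are two scripts in sessions with the same number.*

*Proof.* Take a computation $w_0\to\dots\to w_n$. Let $S_{n+1}=[\circ|\langle]\,[\circ|\rangle]$. For $i=n,\dots,1$, define
$$X_i=[\langle w_0|-]\ S_{i+1}\cdots S_{n+1}\ [\rangle|-],$$
and let $S_i$ be the session which expects the word shown by $X_i$. This is well defined: by induction, the rows of $X_i$ are among $w_0,\dots,w_{n-i}$, and these have successors.

Let $U_1$ be an idle letter followed by $X_1$. Whenever a copy of $S_j$ with $j\le n$ has been placed in some script, place a copy of $X_j$ at the same positions of $U_j$, and continue recursively. Fill all remaining positions with idle letters.

The placed activations form a tree of nested intervals, in which siblings are disjoint and indices increase along branches. Hence those covering a given position have indices $i_1<\dots<i_m$. In particular, copies of the same $X_j$ never overlap. For $r<m$, script $i_r$ is in session $i_{r+1}$, and script $i_m$ is in session $n+1$ or in none. This proves (b).

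Every $U_j$ contains an activation, since $S_2,\dots,S_n$ occur in $X_1$. Property (a) holds by construction. ∎

A graph is *automatic* if its vertices form a regular language and its edges are recognized by a finite automaton reading two words synchronously. Barceló et al. (2023, Sect. 7) conjecture that it is decidable whether such a graph has bounded cliques; see also Morvan (2025, Conjecture VIII.6.9). The two lemmas refute this.

**Corollary 14.** *It is undecidable whether an automatic graph has cliques of unbounded size.*

*Proof.* Join scripts $U$ and $V$ if $U\rhd V$ or $V\rhd U$. This graph is automatic. If $U\rhd V$, then the shortest activation of $V$ is strictly shorter than that of $U$. Sorting a clique by this length therefore gives a chain as in Lemma 12. Conversely, the scripts of Lemma 13 form a clique. So the cliques are unbounded iff $M$ runs forever. ∎

## 6. Small Bounds are Undecidable

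Fix $k$ with $1\le k<2d$, and put $e=\lfloor k/2\rfloor+1$. Then $e\le d$ and $e\le k<2e$. The case of one printer is $d=k=e=1$.

### 6.1 Programs

A *program* is a finite automaton with one final control state, which has no outgoing transitions. Its transitions carry *instructions* $(\varphi,\psi,R)$, where $\varphi$ and $\psi$ are clock constraints and $R$ is a set of clocks.

An instruction is executed as follows. The program waits and then starts a *job* at a time when $\varphi$ holds. It ends the job at the same or a later time when $\psi$ holds, and at that time it resets $R$. An *execution* ends with a job which leads to the final control state. We regard jobs as closed time intervals.

We translate a program into an HDTA with one more clock $c$. Control states become vertices. The final one is accepting and has invariant $c\le0$, and the others have exit set $\{c\}$. An instruction becomes the following three pieces in sequence.

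1. An edge with invariant $\varphi\wedge c\le0$.
2. A standard $e$-cube, with faces $\{0,*,1\}^e$, entered at the corner $0^e$ and left at $1^e$. The top face $*^e$ has empty invariant and exit set $\{c\}$. The other faces of the form $*^j0^{e-j}$ or $1^j*^{e-j}$ have invariant $c\le0$, conjoined with $\psi$ at $1^e$. All remaining faces have invariant $c<0$.
3. An edge with invariant $c\le0$ and exit set $R$.

This HDTA is separated and has dimension $e$. A step changes one coordinate from $0$ to $*$ or from $*$ to $1$, so the only way through the cube passes through its top face. Time can elapse only there and in non-final control states. Hence accepting runs correspond to executions, and jobs are the visits to top faces.

**Lemma 15.** *In a schedule of dimension at most $k$, jobs of different components never overlap in an interval of positive length. Conversely, suppose that in $n$ executions of equal duration, no job meets the interior of a job of another execution. Then they can be interleaved to a schedule of dimension at most $k$.*

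*Proof.* An overlap of positive length gives dimension at least $2e>k$.

For the converse, sort all jobs by start time and then by end time, keeping the order within each execution in case of ties. By assumption, each job ends no later than the next one starts. Execute the instructions one at a time in this order. All components but one are then at vertices, so the dimension is at most $e\le k$. ∎

### 6.2 Seats and Windows

We construct a program with clocks $z,x_a,x_b,x_u,x_v$ which guesses a script and performs it.

Let $P=|\Gamma|+1$ and identify $\Gamma$ with $\{1,\dots,P-1\}$. Each letter of the script takes one *round* of $P$ time units, divided into unit *slots* $0,\dots,P-1$. In slot $0$, the clocks $x_a$ and $x_b$ are reset at offsets $a$ and $b$. During sessions, $x_u$ and $x_v$ are also reset, at offsets $u$ and $v$. We call the interval $(a,b)$ the *seat* and $(u,v)$ the *window*.

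Write "at $\varphi$ reset $R$" for the instruction $(\varphi,\varphi,R)$. The round for a letter $[\sigma|\tau]$ has four parts.

1. *Seat.* In the first round: at $z>0$ reset $x_a$; at $x_a>0\wedge z<1$ reset $x_b$. In later rounds: at $x_a=P$ reset $x_a$; at $x_b=P$ reset $x_b$.

2. *Window.* Outside sessions, do nothing. At the first letter of a session, execute two instructions:
   - if it is the first session of its activation, at $x_b=0$ reset $x_u$, and otherwise at $x_v=P$ reset $x_u$;
   - if it is the last session of its activation, at $z=1$ reset $x_v$, and otherwise at $z\le1$ reset $x_v$.

   At the other letters of a session: at $x_u=P$ reset $x_u$; at $x_v=P$ reset $x_v$.

3. *Jobs.* For $s=1,\dots,P-1$ in turn: if $\sigma=s$, execute $(x_a=s,\ x_b=s,\ \emptyset)$; if $\tau\notin\{s,-\}$, execute $(x_u=s,\ x_v=s,\ \emptyset)$.

4. *End.* At $z=P$ reset $z$.

Scripts form a regular language, and the program can guess whether a session is the last one, so finitely many control states suffice. Let $A_M$ be the resulting HDTA. It has six clocks.

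Every execution performs a script, with one seat $0<a<b<1$ throughout and one window for each session. The windows of an activation with $m$ sessions satisfy
$$b=u_1\le v_1=u_2\le\dots\le v_{m-1}=u_m\le v_m=1.\tag{1}$$
In part 3, a component occupies its seat in the slot of the symbol it shows. If it expects a symbol, it also occupies its window in all slots $1,\dots,P-1$ *except* the slot of that symbol.

Conversely, every script, seat and choice of windows satisfying (1) comes from an execution in which all jobs of parts 1, 2 and 4 are instantaneous.

**Lemma 16.** *$D_{A_M}(n)\le k$ for all $n$ iff $M$ runs forever.*

*Proof.* Take a schedule for $n$ components of dimension at most $k$. Its executions have equal duration, so their scripts $U_1,\dots,U_n$ have equal length. All components show $\circ$ in the first round. By Lemma 15, their seats are pairwise disjoint. Number the components by their seats, from left to right.

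Consider an activation of component $i<n$. By (1), the closures of its windows cover everything between its own seat and $1$. So the window of one of its sessions overlaps the seat of component $i+1$ in an interval of positive length.

Suppose that in some round of this session, component $i$ expects $\tau$ while component $i+1$ shows $\sigma\ne\tau$. Then their jobs in slot $\sigma$ overlap, contrary to Lemma 15. Hence the session calls $U_{i+1}$. We have shown $U_1\rhd\dots\rhd U_n$, and Lemma 12 gives a computation of length $n-1$. If this holds for all $n$, then $M$ runs forever.

Conversely, let $M$ run forever, and take the scripts of Lemma 13. Put
$$I_j=\Big(\frac j{n+2},\frac{j+1}{n+2}\Big)\qquad(j=1,\dots,n+1).$$
Give component $i$ the seat $I_i$, and give every session numbered $j$ the window $I_j$. This satisfies (1). Make all jobs of parts 1, 2 and 4 instantaneous.

Each job is now either a single multiple of $1/(n+2)$ or the closure of some $I_j$ shifted into a slot. By Lemma 15, it suffices to check that no two components occupy the same $I_j$ in the same slot.

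Seats are distinct. Windows used in the same round are distinct by (b). If component $i$ has window $I_j$ with $j\le n$, then by (a) it expects the symbol which component $j$ shows. So $j$ occupies $I_j$ only in the slot which $i$ leaves out. ∎

For fixed $n$, the condition $D_A(n)\le k$ is reachability of the HDTA formed by the cubes of $A^{\otimes n}$ of dimension at most $k$, and is decidable. With Theorem 11 and Lemma 16, we obtain the full classification.

**Theorem 17.** *Fix $d,k\ge1$. Given a separated HDTA $A$ of dimension at most $d$, the problem whether $D_A(n)\le k$ for all $n$ is*

- *PSPACE-complete if $k\ge2d$;*
- *$\Pi^0_1$-complete, hence undecidable, if $k<2d$, even for HDTA with six clocks.*

**Corollary 18.** *The bound $2d$ in Theorem 11 is attained for every $d\ge1$. For separated one-dimensional HDTA, it is undecidable whether one printer always suffices even under the promise that two do.*

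*Proof.* For every $M$, the HDTA $A_M$ has accepting runs with one activation and arbitrarily many idle rounds before and after it. Choose the seat inside $(0,\frac12)$ and make the jobs of parts 1, 2 and 4 instantaneous. During idle rounds, the run is then at a vertex just before and just after each multiple of $\frac12$.

After doubling the constants as in Sect. 3, this gives a calm route, so $D_{A_M}\le2e$ by Lemma 10. For $k=1$ this is the promise. For $k=2d-1$ and a halting $M$, Lemma 16 shows that $D_{A_M}$ takes the value $2d$. ∎

## 7. Conclusion

We have determined, up to a logarithmic term, how many dimensions the tensor powers of a separated HDTA need, and we have classified the problem of a uniform bound for all $d,k\ge1$. With $2d$ dimensions available, one component can do its long actions while the others keep out of each other's way, and regions suffice for the analysis. With fewer, the components constrain each other enough to simulate a Turing machine.

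We do not know how few clocks suffice for undecidability, or whether the logarithmic term in Theorem 9 can be replaced by a constant.
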